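# SHARP COMPLEXITY BOUNDS FOR A SUBSPACE THREE-TERM CONJUGATE GRADIENT ALGORITHM WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line search, the subspace three-term conjugate gradient method (STCG) of Chen and Yang is the member $p=1$ of the family of memoryless Broyden methods with parameter $(s^{\mathrm T}y/y^{\mathrm T}y)^p$. We study the worst case of this family under exact line search, for convex functions with $L$-Lipschitz gradient. If $0<p<2$ and the initial level set has diameter at most $D$, the worst-case number of iterations for accuracy $\varepsilon$ is $\Theta\big(L(D^2/\varepsilon)^{(2+p)/(2-p)}\big)$ as $\varepsilon\to0$. The examples have dimension logarithmic in $1/\varepsilon$. For STCG the order is $\varepsilon^{-3}$, against $\varepsilon^{-1}$ for steepest descent. If $0<p\le2$, the function is $\mu$-strongly convex and $\kappa=L/\mu$ is large, the worst-case number for small relative accuracy $\varepsilon$ is $\Theta\big(\kappa\max\{1,(\mu L)^{-p/2}\}\log(1/\varepsilon)\big)$, already in four variables. For every $p>2$, the iterates can converge to a nonstationary point of a strictly convex function.

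**Keywords.** three-term conjugate gradient method; subspace; memoryless Broyden family; lower bound; exact line search.

**AMS subject classifications.** 65K05; 90C25; 90C53; 90C60.

## 1. Introduction

We study the unconstrained problem
$$\min\ f(x):\ x\in\mathbb R^n,\tag{1.1}$$
where $f$ is convex, has an $L$-Lipschitz gradient and has minimum value $f^*$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The three-term conjugate gradient methods of interest have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+a_ks_k+b_ky_k.\tag{1.2}$$

Following the subspace approach of Yuan and Stoer [12] and Andrei [2], Chen and Yang [4] derived $a_k$ and $b_k$ from a quadratic model on $\operatorname{span}\{g_{k+1},s_k,y_k\}$. When this space has dimension three, their method STCG uses
$$a_k=\frac{g_{k+1}^{\mathrm T}y_k}{y_k^{\mathrm T}s_k}-(\gamma-1)\frac{g_{k+1}^{\mathrm T}y_k}{\|y_k\|^2},\qquad b_k=(\gamma-1)\frac{y_k^{\mathrm T}s_k\cdot g_{k+1}^{\mathrm T}y_k}{\|y_k\|^4},\qquad\gamma=\frac{\|y_k\|^2}{y_k^{\mathrm T}s_k}.\tag{1.3}$$
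In dimension two it uses the Hestenes–Stiefel (HS) direction. Their convergence theorem states that $\liminf\|g_k\|=0$ for strongly convex functions and Wolfe steps, and it gives no rate. We ask which rate can be proved and whether strong convexity can be removed. Since (1.3) was derived under the hypothesis $g_{k+1}^{\mathrm T}s_k=0$, we work with exact line search. Remark 4.1 returns to Wolfe steps.

Several worst-case results are known for $\mu$-strongly convex functions, with $\kappa=L/\mu$. Steepest descent with exact line search needs $\Theta(\kappa\log(1/\varepsilon))$ iterations [6]. Das Gupta et al. [5] proved an $O(\kappa^2\log(1/\varepsilon))$ bound for the Polak–Ribière–Polyak (PRP) method. They also computed examples with up to four iterations on which it does no better than steepest descent. Kuruzov et al. [7] proved an $\Omega(\kappa\log(1/\varepsilon))$ bound for exact minimization of $f$ over subspaces with a fixed short memory. Their result does not cover STCG, which minimizes a model.

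The Broyden class beyond BFGS is also relevant. Its full-memory version was analysed in [3, 13]. Nakayama et al. [8] proved global convergence of memoryless versions with a bounded parameter. We observe that STCG is a memoryless Broyden method whose parameter is
$$\tau_k=s_k^{\mathrm T}y_k/\|y_k\|^2,$$
which need not be bounded on a convex function. To measure the effect of this growth, we treat all the parameters $\tau_k^p$. The table gives the worst-case orders that we prove. In it, $D$ bounds the diameter of the initial level set, $\varepsilon$ is small, $\kappa$ is large, and constants depend on $p$.

| parameter | convex, $f(x_k)-f^*\le\varepsilon$ | strongly convex, relative error $\varepsilon$ |
|---|---|---|
| $\tau_k$ (STCG) | $LD^6/\varepsilon^3$ | $(\kappa+\sqrt\kappa/\mu)\log(1/\varepsilon)$ |
| $\tau_k^p$, $0<p<2$ | $L(D^2/\varepsilon)^{(2+p)/(2-p)}$ | $\kappa\max\{1,(\mu L)^{-p/2}\}\log(1/\varepsilon)$ |

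Thus STCG converges without strong convexity, but the best dimension-free rate is $k^{-1/3}$. On strongly convex functions with $L=1$ it needs order $\kappa^{3/2}$ iterations per digit in the worst case. In both cases it is polynomially slower than steepest descent. Moreover, the exponent $2$ is critical. Parameters of growth $o(\tau_k^2)$ give convergence on convex functions with bounded level sets, while every $p>2$ admits a counterexample.

Section 2 describes the family. Section 3 proves the upper bounds, and Section 4 constructs the matching examples and the counterexample. Section 5 concludes.

## 2. A family of three-term conjugate gradient algorithms

Let $\Pi_k$ be the orthogonal projector onto $y_k^\perp$, and put $\theta_k=g_{k+1}^{\mathrm T}y_k/\|y_k\|^2$. For $\varphi_k\ge0$ define
$$d_{k+1}=-g_{k+1}+\frac{\varphi_k\theta_k}{\tau_k}s_k+(1-\varphi_k)\theta_ky_k=-\Pi_kg_{k+1}+\frac{\varphi_k\theta_k}{\tau_k}\Pi_ks_k.\tag{2.1}$$
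If $g_{k+1}^{\mathrm T}s_k=0$, then $d_{k+1}=-H_{k+1}g_{k+1}$, where
$$H_{k+1}=\Pi_k+\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}+\varphi_k\|y_k\|^2vv^{\mathrm T},\qquad v=\frac{s_k}{s_k^{\mathrm T}y_k}-\frac{y_k}{\|y_k\|^2}.$$
This is the inverse Broyden update of the identity. The value $\varphi_k=0$ gives memoryless DFP. The value $\varphi_k=1$ gives memoryless BFGS, which here coincides with HS and PRP.

**Algorithm 2.1**

Step 0. Choose $x_0$. Put $d_0=-g_0$ and $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. Let $\alpha_k$ minimize $f(x_k+\alpha d_k)$, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Choose $\varphi_k\ge0$ and compute $d_{k+1}$ by (2.1). Increase $k$ by one and return to Step 1.

**LEMMA 2.1.** *Suppose that $g_k^{\mathrm T}s_k<0$, $g_{k+1}^{\mathrm T}s_k=0$ and $g_{k+1}\ne0$. Then $\tau_k>0$, $y_k^{\mathrm T}d_{k+1}=0$ and $g_{k+1}^{\mathrm T}d_{k+1}<0$. If $\operatorname{span}\{g_{k+1},s_k,y_k\}$ is a plane, every descent direction in it that is orthogonal to $y_k$ is a positive multiple of $d_{k+1}$.*

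*Proof.* We have $s_k^{\mathrm T}y_k=-g_k^{\mathrm T}s_k>0$. Hence $g_{k+1}$, being orthogonal to $s_k$, is not parallel to $y_k$. By (2.1), $y_k^{\mathrm T}d_{k+1}=0$ and
$$g_{k+1}^{\mathrm T}d_{k+1}=-\|\Pi_kg_{k+1}\|^2-\varphi_k\theta_k^2\|y_k\|^2<0.$$
The last claim holds because the plane meets $y_k^\perp$ in a line. ∎

**REMARK 2.1.** Formula (1.3) simplifies to $a_k=\theta_k$ and $b_k=(1-\tau_k)\theta_k$, which is (2.1) with $\varphi_k=\tau_k$. In the two-dimensional case, Lemma 2.1 shows that the HS direction spans the same ray. So STCG with exact line search has the same iterates as Algorithm 2.1 with $\varphi_k=\tau_k$.

## 3. Convergence analysis

**ASSUMPTION 3.1.** *The function $f$ is convex and its gradient is $L$-Lipschitz on $\mathbb R^n$.*

**ASSUMPTION 3.2.** *The set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.*

Put
$$F_k=f(x_k)-f^*,\qquad m_k=-\frac{g_k^{\mathrm T}d_k}{\|d_k\|},\qquad K_p=\kappa\max\{1,(\mu L)^{-p/2}\}.$$
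Powell [9] observed that a small change of gradient turns the PRP direction back towards steepest descent. The next lemma gives a multiplicative form of this fact for every $\varphi_k\geq 0$.

**LEMMA 3.1.** *If Algorithm 2.1 produces nonzero gradients $g_0,\dots,g_N$, then*
$$\prod_{k=0}^{N-1}\frac{\max\{1,\varphi_k\}\|y_k\|^2}{\|g_k\|^2}\ge1.\tag{3.1}$$

*Proof.* Fix $k$, and put $e=s_k/\|s_k\|$ and $M=\max\{1,\varphi_k\}$. Write $y_k/\|y_k\|=ce+\sigma e'$ with a unit vector $e'\perp e$. Then $c=m_k/\|y_k\|$ and $c^2+\sigma^2=1$. Write also $g_{k+1}=ae'+h$ with $h\perp e,e'$.

The unit vector $t=ce'-\sigma e$ satisfies $\Pi_ke'=ct$ and $\Pi_ke=-\sigma t$. Hence (2.1) gives
$$d_{k+1}=-h-\frac{\omega a}{c}\,t,\qquad -g_{k+1}^{\mathrm T}d_{k+1}=\omega a^2+\|h\|^2,\qquad\omega=c^2+\varphi_k\sigma^2.$$
Since $c^2\le\omega\le M$, we have $\omega^2+c^2\le2M\omega$. Therefore
$$c^2\|g_{k+1}\|^2\|d_{k+1}\|^2=\omega^2a^4+(\omega^2+c^2)a^2\|h\|^2+c^2\|h\|^4\le M(\omega a^2+\|h\|^2)^2.$$
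This says that $m_k^2\|g_{k+1}\|^2\le M\|y_k\|^2m_{k+1}^2$. Multiply over $k$, and use $m_0=\|g_0\|$ and $m_N\le\|g_N\|$. ∎

**THEOREM 3.1.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_k\}$ be generated by Algorithm 2.1.*

*(i) Suppose that $\varphi_k\le\psi(\tau_k)$, where $\psi$ is nondecreasing and $\psi(\tau)=o(\tau^2)$ as $\tau\to\infty$. Then the algorithm stops at a minimizer or $F_k\to0$.*

*(ii) Suppose that $\varphi_k\le\max\{1,\tau_k^p\}$ with $0\le p<2$. If $F_N>\varepsilon$, then*
$$N\le\frac{2LD^2}{\varepsilon}\max\Big\{2,\ \big(2(D^2/\varepsilon)^p\big)^{2/(2-p)}\Big\}.$$
*For STCG this reads $N\le\max\{4LD^2/\varepsilon,\ 8LD^6/\varepsilon^3\}$.*

*(iii) Suppose that $\varphi_k\le\max\{1,\tau_k^p\}$ with $0\le p\le2$, and that $f$ is $\mu$-strongly convex. Then $F_N\le(1-1/K_p)^NF_0$.*

*Proof.* We may assume that the gradients involved are nonzero. Since $g_{k+1}^{\mathrm T}s_k=0$, the standard inequalities for smooth convex functions give
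$$\|y_k\|^2\le2L(F_k-F_{k+1}),\qquad F_k\le D\|g_k\|,\qquad\tau_k\le\frac{\|s_k\|}{\|y_k\|}\le\frac D{\|y_k\|}.\tag{3.2}$$

(i) By (3.2), $y_k\to0$ and $\varphi_k\|y_k\|^2\le\psi(D/\|y_k\|)\|y_k\|^2\to0$. So (3.1) forces $\liminf\|g_k\|=0$. As $F_k$ decreases and $F_k\le D\|g_k\|$, it tends to zero.

(ii) Put $t_k=D^2\|y_k\|^2/F_k^2$. By (3.2), $t_k\le2LD^2(F_{k+1}^{-1}-F_k^{-1})$. Hence the mean $\bar t$ of $t_0,\dots,t_{N-1}$ is at most $2LD^2/(\varepsilon N)$.

Also $\|y_k\|^2/\|g_k\|^2\le t_k$ and $\tau_k\le D^2/(\varepsilon\sqrt{t_k})$. So the $k$th factor in (3.1) is at most $t_k+(D^2/\varepsilon)^pt_k^{1-p/2}$. The arithmetic–geometric mean inequality and concavity yield
$$1\le\bar t+(D^2/\varepsilon)^p\,\bar t^{\,1-p/2}.$$
One of the two terms is at least $1/2$, which gives the claim.

(iii) Now also $\|s_k\|^2\le2(F_k-F_{k+1})/\mu$ and $\|g_k\|^2\ge2\mu F_k$. Thus
$$\tau_k^p\|y_k\|^2\le\|s_k\|^p\|y_k\|^{2-p}\le2L(\mu L)^{-p/2}(F_k-F_{k+1}),$$
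and the $k$th factor in (3.1) is at most $K_p(1-F_{k+1}/F_k)$. The numbers $1-F_{k+1}/F_k$ therefore have geometric mean, and hence arithmetic mean, at least $1/K_p$. Applying the mean inequality to the ratios $F_{k+1}/F_k$ finishes the proof. ∎

## 4. Lower bounds

Throughout this section $p>0$ is fixed and $\varphi_k=\tau_k^p$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $\mu=0$ is allowed.

We prescribe the iterates first and fit a function afterwards, as in Powell's nonconvex examples [10]. Self-similar data joined to an initial segment, and an identity like (4.9) below, are also used in [7]. The main task here is to find a spiral that obeys (2.1) and along which the decrease of $f$ is only a tiny fraction of $s_k^{\mathrm T}y_k$.

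For a finite or infinite sequence of triples $(x_k,g_k,f_k)$, put
$$\Delta_{ij}=f_i-f_j-g_j^{\mathrm T}(x_i-x_j).$$
We call the sequence *$(A,B)$-admissible*, with $A=\infty$ allowed, if
$$\Delta_{ij}\ge\max\{\|x_i-x_j\|^2/A,\ \|g_i-g_j\|^2/B\}\quad\text{for all }i,j.$$

By [11, Theorem 4], finitely many triples are the points, gradients and values of some $f\in\mathcal F_{\mu,L}$, $0\le\mu<L$, if and only if for all $i,j$
$$2\Big(1-\frac\mu L\Big)\Delta_{ij}\ge\frac1L\|g_i-g_j\|^2+\mu\|x_i-x_j\|^2-\frac{2\mu}L(g_i-g_j)^{\mathrm T}(x_i-x_j).$$
The Arzelà–Ascoli theorem extends this to infinite sequences. Since $(g_i-g_j)^{\mathrm T}(x_i-x_j)=\Delta_{ij}+\Delta_{ji}$, an $(A,B)$-admissible sequence has an interpolant in $\mathcal F_{\mu,L}$ whenever
$$\mu\le1/(2A),\qquad L\ge2B,\qquad\mu\le L/2.\tag{4.1}$$

A sequence of triples is an *orbit* if, for all relevant $k$, we have $g_k^{\mathrm T}s_k<0=g_{k+1}^{\mathrm T}s_k$ and $s_{k+1}$ is a positive multiple of (2.1). Its initial slope is $m_0=-g_0^{\mathrm T}s_0/\|s_0\|$, and its diameter is that of $\{x_k\}$. It is *standard* if $s_0$ is a positive multiple of $-g_0$. If a strictly convex function interpolates a standard orbit, then Algorithm 2.1 started at $x_0$ follows that orbit.

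The first two lemmas turn an orbit into a standard one by extending it backwards.

**LEMMA 4.1.** *Let $(x_j,g_j,f_j)_{j\ge0}$ be $(A,B)$-admissible.*

*(i) Suppose that $E=s^{\mathrm T}y>0$, $g_0^{\mathrm T}s=0$, and*
$$g_j^{\mathrm T}s\ge-\tfrac34E,\qquad y^{\mathrm T}(x_j-x_0)\ge-\tfrac1{16}E\quad\text{for all }j.\tag{4.2}$$
*Add the triple $(x_0-s,\ g_0-y,\ f_0+\frac78E)$ with index $-1$. The result is $(A+16\|s\|^2/E,\ B+16\|y\|^2/E)$-admissible, and $\Delta_{-1,j},\Delta_{j,-1}\ge E/16$ for $j\ge0$.*

*(ii) Suppose that the sequence is an orbit of diameter at most $R$, with $m_0<\|g_0\|\le3$. Let $g^*$ be the unique vector in $\operatorname{span}\{g_0,s_0\}$ with $g_0^{\mathrm T}g^*=0$ and $s_0^{\mathrm T}g^*=s_0^{\mathrm T}g_0$. Suppose that*
$$\tfrac13\le\|g^*\|\le3,\qquad g_j^{\mathrm T}g^*\le\tfrac34\|g^*\|^2\quad\text{for all }j.$$
*Then adding one triple with gradient $g^*$ gives a standard $(A+CR,\ B+C/R)$-admissible orbit of diameter at most $CR$.*

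*Proof.* (i) Direct substitution gives
$$\Delta_{-1,j}=\Delta_{0j}+\tfrac78E+g_j^{\mathrm T}s\ge\Delta_{0j}+\tfrac1{16}E,$$
$$\Delta_{j,-1}=\Delta_{j0}+\tfrac18E+y^{\mathrm T}(x_j-x_0)\ge\Delta_{j0}+\tfrac1{16}E.$$
Now apply $\|u+v\|^2/(\alpha+\beta)\le\|u\|^2/\alpha+\|v\|^2/\beta$.

(ii) Use (i) with $s=-1000Rg^*$ and $y=g_0-g^*$. Then $E=1000R\|g^*\|^2\ge1000R/9$ and $\|y\|\le3\sqrt2$, so (4.2) holds. The descent direction $s_0$ lies in the plane $\operatorname{span}\{g_0,s,y\}$ and is orthogonal to $y$. By Lemma 2.1 the extended sequence is an orbit. ∎

**LEMMA 4.2.** *Let an $(A,B)$-admissible orbit in $\mathbb R^3$ have diameter at most $R$ and satisfy*
$$\operatorname{dist}(g_j,[0,g_0])\le Y_0\ \text{ for all }j,\qquad\big|\|g_0\|-1\big|\le Y_0,\qquad cY_0\le m_0\le Y_0,\tag{4.3}$$
*where $[0,g_0]$ is the line segment. Let $J\ge1$, $Y_i\ge24Y_{i-1}$ for $1\le i\le J$, and $Y_J=1$. Put $R'=R+\sum_{i=1}^JY_iY_{i-1}^{-2/p}$.*

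*Then adding $J+1$ initial triples gives a standard orbit in $\mathbb R^{3+J}$. Its diameter is at most $CR'$, its first gradient has norm at most $3$, and it is $(A',B')$-admissible with*
$$A'=A+CJR'+C\sum_{i=1}^JY_{i-1}^{-2/p},\qquad B'=B+CJ/R.$$

*Proof.* We add one triple at each stage $i=1,\dots,J$. Before stage $i$, let $g$ be the first gradient, $e$ the unit vector along the first step, and $m=-g^{\mathrm T}e$. Let $R_{i-1}$ bound the diameter, with $R_0=R$. We maintain three properties:

- all gradients lie within $2Y_{i-1}$ of $[0,g]$;
- $\big|\|g\|-1\big|\le2Y_{i-1}$;
- $\min\{c,\frac13\}Y_{i-1}\le m\le Y_{i-1}$.

Put $\tilde g=g+me$. Since $Y_{i-1}\le1/24$, we have $\|\tilde g\|\ge0.9$ and $\|g\|^2\le2$. With a new coordinate vector $e_{\rm new}$, define
$$\nu=\frac{m\tilde g}{\|\tilde g\|^2}+\Big(1-\frac{m^2}{\|\tilde g\|^2}\Big)^{1/2}e_{\rm new},\qquad h=g-m\nu.$$
Then $\|\nu\|=1$, $g^{\mathrm T}\nu=m$ and $\nu\perp e,h$. Put $\tau=\max\{R_{i-1},(2/m^2)^{1/p}\}$, $\varphi=\tau^p$, and
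$$y=Y_i\nu,\qquad s=\tau Y_i\Big[\nu+\Big(1+\frac{\|h\|^2}{\varphi m^2}\Big)e+\frac h{\varphi m}\Big].$$
These satisfy $g^{\mathrm T}s=0$, $E=s^{\mathrm T}y=\tau\|y\|^2$ and $g^{\mathrm T}y/\|y\|^2=m/Y_i$. The direction (2.1) is therefore $(\varphi m+\|h\|^2/m)e$, so the extension is an orbit.

From $\varphi m^2\ge2$ we get $\tau Y_i\le\|s\|\le3\tau Y_i$. The new slope $E/\|s\|$ lies in $[Y_i/3,Y_i]$, and the three properties persist. Furthermore,
$$g_j^{\mathrm T}s\ge-6\tau Y_iY_{i-1}\ge-E/4,\qquad|y^{\mathrm T}(x_j-x_0)|\le Y_imR_{i-1}/0.9\le E/16.$$
By Lemma 4.1(i), $A$ increases by at most $144\tau$ and $B$ by $16/\tau\le16/R$. We may take
$$R_i=R_{i-1}+3\tau Y_i\le(1+3Y_i)R_{i-1}+CY_iY_{i-1}^{-2/p}.$$
Since $\sum Y_i\le2$, this gives $R_J\le CR'$.

It remains to apply Lemma 4.1(ii). Keep the notation of stage $J$. The first gradient is now $\bar g=g-\nu$, with $\|\bar g\|^2=\|g\|^2-2m+1\in[1.7,2.2]$. The initial slope $\bar m$ lies in $[\frac13,1]$. We have
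$$g^*=-\frac{\bar m}{1-\bar m^2/\|\bar g\|^2}\Big(\frac s{\|s\|}+\frac{\bar m\bar g}{\|\bar g\|^2}\Big),\qquad\|g^*\|=\frac{\bar m}{(1-\bar m^2/\|\bar g\|^2)^{1/2}}\in[\tfrac13,2].$$
As $g^{\mathrm T}s=0$ and $g^{\mathrm T}\bar g>0$, we get $g^{\mathrm T}g^*\le0$. Every gradient other than $\bar g$ lies within $1/12$ of $[0,g]$. Its inner product with $g^*$ is thus at most $\|g^*\|/12\le\|g^*\|^2/4$. So Lemma 4.1(ii) applies, and summing the increments gives $A'$ and $B'$. ∎

The next lemma is the main construction. The orbit winds around a thin hexagon and drifts slowly along a third axis.

**LEMMA 4.3.** *There is $c_0=c_0(p)>0$ with the following property. Let $b,\xi,\chi\in(0,c_0]$, and put $T=b^{-2/p}$ and $r=1-\chi\xi b^2$. Then there are $R\in[cT/\xi,CT/\xi]$ and an infinite orbit in $\mathbb R^3$ such that:*

*(a) $f_k=r^{2k}R/2$, $x_k\to0$ and $g_k\to0$;*

*(b) $\|x_k-x_0\|\le C\big(bT+(1-r^k)R\big)$;*

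*(c) condition (4.3) holds with $Y_0=Cb$;*

*(d) the orbit is $\big(CT(\xi^{-1}+\chi^{-1}),\ C/(T\chi)\big)$-admissible.*

*Proof.* **Step 1. Reduction to nine equations.** Let $\Phi>0$. Let $a_k\in\mathbb R$ and $z_k,u_k\in\mathbb R^2$ satisfy
$$a_0=0,\qquad a_{k+3}=a_k,\qquad z_{k+3}=-z_k,\qquad u_{k+3}=-u_k.$$
Put
$$\eta=\xi b^2,\quad\tau=(\Phi/b^2)^{1/p},\quad R=\tau/\xi,\quad P_k=1+\eta a_k,\quad Q_k=(1-\eta u_k^{\mathrm T}z_k)/P_k,$$
and define
$$x_k=r^k(RP_k,\ \tau bz_k),\qquad g_k=r^k(Q_k,\ bu_k),\qquad f_k=r^{2k}R/2.\tag{4.4}$$
The quotients
$$W_{ij}=\frac{1-Q_jP_i-\eta u_j^{\mathrm T}z_i}{\eta},\qquad\delta_k=\frac{P_k-rP_{k+1}}\eta,\qquad e_k=\frac{rQ_{k+1}-Q_k}\eta$$
extend smoothly to $\eta=0$. We have $g_j^{\mathrm T}x_i=Rr^{i+j}(1-\eta W_{ij})$ and $W_{kk}=0$. Also $s_k=r^k\tau b\,\hat s_k$ and $y_k=r^kb\,\hat y_k$, where
$$\hat s_k=(-b\delta_k,\ rz_{k+1}-z_k),\qquad\hat y_k=(\xi be_k,\ ru_{k+1}-u_k).$$
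Hence $\tau_k=\tau\hat\tau_k$ with $\hat\tau_k=\hat s_k^{\mathrm T}\hat y_k/\|\hat y_k\|^2$, and
$$\theta_k=r\big(\xi Q_{k+1}e_k+u_{k+1}^{\mathrm T}(ru_{k+1}-u_k)\big)/\|\hat y_k\|^2.$$

Put $\beta_k=\Phi\hat\tau_k^{p-1}\theta_k$. By (2.1), the vector $\hat d_k=br^{-k}d_{k+1}$ equals
$$\hat d_k=-br(Q_{k+1},\ bu_{k+1})+b^2\theta_k\hat y_k+\beta_k(\hat s_k-\hat\tau_k\hat y_k).$$
Its first coordinate is $-bh_k$, where
$$h_k=rQ_{k+1}-\xi b^2\theta_ke_k+\beta_k(\delta_k+\xi\hat\tau_ke_k).$$
Put $\pi_k=\hat d_k^{\mathrm T}\hat s_{k+1}/\|\hat s_{k+1}\|^2$ and consider the system
$$\hat y_k^{\mathrm T}\hat s_{k+1}=0,\qquad W_{k,k+1}=\chi,\qquad h_k=\pi_k\delta_{k+1}\qquad(k=0,1,2).\tag{4.5}$$
By symmetry, a solution satisfies these equations for every $k$.

The second equation says that $g_{k+1}^{\mathrm T}s_k=0$. By the first and third, $\hat d_k-\pi_k\hat s_{k+1}$ is orthogonal to $\hat y_k$, to $\hat s_{k+1}$ and to $(1,0,0)$. So a solution gives an orbit provided that
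$$\hat\tau_k>0,\qquad\pi_k>0,\qquad\hat y_k,\ \hat s_{k+1},\ (1,0,0)\text{ are linearly independent}.\tag{4.6}$$
Where (4.6) holds, the system is smooth in the unknowns and in $(b,\xi,\chi)$ near $0$.

**Step 2. A nondegenerate solution at $b=\xi=\chi=0$.** Write $v_k=z_{k+1}-z_k$ and $w_k=u_{k+1}-u_k$. Any sequences with $v_{k+3}=-v_k$ and $w_{k+3}=-w_k$ can be prescribed, by taking
$$z_{k+1}=\tfrac12(v_{k-2}+v_{k-1}+v_k),\qquad u_{k+1}=\tfrac12(w_{k-2}+w_{k-1}+w_k).$$
Let $t>0$ be small, put $(\lambda_0,\lambda_1,\lambda_2)=(1-t,1+t,1)$, and define $v^\perp$ by $x^{\mathrm T}v^\perp=\det(x,v)$. We use the nine unknowns
$$(\nu_0,\nu_1,\nu_2),\qquad(a_1,a_2,\sigma),\qquad(X,Z,\Phi),$$
and set
$$v_0=(tX,-\omega),\quad v_1=(1,0),\quad v_2=\sigma v_1-v_0,\quad\omega=(tZ-t^2X^2)^{1/2},$$
$$w_k=\lambda_kv_{k+1}^\perp/\omega+\nu_kv_{k+1}.$$
The indices of $\lambda$ and $\nu$ are taken modulo $3$.

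At $b=\xi=\chi=0$ we have $W_{ij}=a_j-a_i+u_j^{\mathrm T}(z_j-z_i)$ and $\delta_k=a_k-a_{k+1}$. The first group of (4.5) becomes $\nu_k\|v_{k+1}\|^2=0$, so $\nu=0$.

With $\nu=0$, the second group is $\delta_k=u_{k+1}^{\mathrm T}v_k$, that is,
$$2\delta_0=\lambda_0-\sigma\lambda_1,\qquad2\delta_1=\lambda_1-\lambda_2,\qquad2\delta_2=\sigma\lambda_2-\lambda_0.$$
The sum of these equations is $0=(1-\sigma)t$. They thus form a nonsingular linear system in $(a_1,a_2,\sigma)$ that does not involve $(X,Z,\Phi)$. Its solution has $\sigma=1$ and $(\delta_0,\delta_1,\delta_2)=(-t,t/2,t/2)$.

With these values, $v_{k+2}=v_{k+1}-v_k$ for all $k$. Put $\ell_k=\|v_k\|^2$ and $\gamma_k=v_k^{\mathrm T}v_{k+1}/\ell_{k+1}$. Then
$$\ell_0=tZ,\quad\ell_1=1,\quad\ell_2=1-2tX+tZ,$$
$$\gamma_0=tX,\quad\gamma_1=1+\frac{t(X-Z)}{\ell_2},\quad\gamma_2=1-\frac XZ,$$
$$\hat\tau_k=\frac{\omega^2}{\lambda_k\ell_{k+1}},\qquad\theta_k=\frac{\lambda_k-\lambda_{k+1}+\gamma_k(\lambda_{k-1}+\lambda_{k+1})}{2\lambda_k},\qquad\pi_k=\beta_k\gamma_k.\tag{4.7}$$
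The third group becomes $\beta_k(\gamma_k\delta_{k+1}-\delta_k)=1$. Replace the unknown $\Phi$ by $\Gamma=4\omega^{2-2p}/(\Phi t^2)$. After multiplication by nonzero factors, the three equations read
$$\begin{aligned}\big((2+t)X-2\big)(2+tX)&=\Gamma(1-t)^p,\\ \big(t+(2-t)\gamma_1\big)(X-Z)&=\Gamma(1+t)^p\ell_2^{\,p},\\-(t+2\gamma_2)(1+2\gamma_2)&=\Gamma t^pZ^{p-1}.\end{aligned}\tag{4.8}$$

Since $p>0$, these equations and their derivatives in $(X,Z,\Gamma)$ are continuous up to $t=0$. At $t=0$ and near $\gamma_2=-\frac12$ they are, up to nonzero factors,
$$4(X-1)=\Gamma,\qquad2(X-Z)=\Gamma,\qquad2X=3Z.$$
This nonsingular linear system has the solution $(X,Z,\Gamma)=(\frac65,\frac45,\frac45)$. By the implicit function theorem, (4.8) has a nearby solution with nonsingular Jacobian for every small $t>0$.

As $t\to0$, this solution has
$$(\gamma_0/t,\gamma_1,\gamma_2)\to(\tfrac65,1,-\tfrac12),\qquad(\theta_0/t,\theta_1,\theta_2)\to(\tfrac15,1,-\tfrac12).$$
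So $\hat\tau_k>0$ and $\pi_k>0$ by (4.7). The vectors $w_k$ and $v_{k+1}$ are nonzero and orthogonal, so (4.6) holds.

At this solution the numbers $W_{ij}$ do not depend on $X$ and $Z$, because they involve the $v_k$ only through the ratios $\det(v_k,v_l)/\omega$. They are affine functions of $t$. For $\lambda_k\equiv1$ we have $a_k=0$, $z_k=-v_{k+1}$ and $u_k=v_{k-1}^\perp/\omega$. This gives
$$W_{ij}\to1,\,2,\,2,\,1\quad\text{for }i-j\equiv1,\,2,\,3,\,4\pmod6\qquad(t\to0).$$
Fix $t=t(p)>0$ so small that all of the above holds and these $W_{ij}$ exceed $3/4$.

**Step 3. Perturbation and estimates.** At the solution of Step 2, the Jacobian of (4.5) in the nine unknowns is block triangular with nonsingular diagonal blocks. Hence (4.5) has a nearby solution for all small $(b,\xi,\chi)$. For $c_0$ small, (4.6) persists, and $W_{ij}\ge\frac12\ge\chi$ when $i-j\equiv1,2,3,4\pmod 6$. Also $W_{ij}=\chi$ when $i-j\equiv5$, and $W_{ij}=0$ when $i\equiv j$. Finally, $cT\le\tau\le CT$, and (a) is clear from (4.4).

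Write $x_k=r^k\bar x_k$ and $g_k=r^k\bar g_k$. The barred sequences have period $6$ and satisfy
$$\|\bar x_k\|\le CR,\quad\|\bar x_i-\bar x_j\|\le C\tau b,\quad\big|\|\bar g_k\|-1\big|\le Cb,\quad\|\bar g_i-\bar g_j\|\le Cb.$$
Together with $m_0=b\,\hat s_0^{\mathrm T}\hat y_0/\|\hat s_0\|\in[cb,Cb]$, this gives (b) and (c).

Since $R\eta=\tau b^2$, we have
$$\Delta_{ij}=\tfrac12R(r^i-r^j)^2+r^{i+j}\tau b^2W_{ij}.\tag{4.9}$$
On the other hand,
$$\|x_i-x_j\|^2\le2(r^i-r^j)^2\max_k\|\bar x_k\|^2+2r^{i+j}\|\bar x_i-\bar x_j\|^2,$$
and likewise for the gradients. The last term vanishes if $i\equiv j\pmod 6$, and otherwise $W_{ij}\ge\chi$. Therefore
$$\|x_i-x_j\|^2\le C\Big(R+\frac\tau\chi\Big)\Delta_{ij},\qquad\|g_i-g_j\|^2\le C\Big(\frac1R+\frac1{\tau\chi}\Big)\Delta_{ij},$$
which proves (d). ∎

We can now show that Theorem 3.1(iii) is sharp.

**THEOREM 4.1.** *Let $0<p\le2$. There are $c,C,\kappa_0>0$, depending only on $p$, with the following property. Whenever $\mu>0$ and $L\ge\kappa_0\mu$, there are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^4$ and a starting point for which Algorithm 2.1 with $\varphi_k=\tau_k^p$ satisfies*
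$$F_k\ge c\exp(-Ck/K_p)\,F_0\quad\text{for all }k\ge0.$$

*Proof.* Choose $c_1\in(0,1]$ so small that $b\le c_1^{p/4}$ implies $b\le c_0$ and $Y_0\le1/24$ in Lemma 4.3. In each of the two cases below, we choose a large constant $M$ first and $\kappa_0$ afterwards.

**Case I.** $\mu L\le c_1$. Apply Lemma 4.3 with
$$b=(\mu L)^{p/4},\qquad\xi=\chi=M\kappa^{-1/2}.$$
Then $T=(\mu L)^{-1/2}$, $R$ is of order $1/(M\mu)$, and $1-r=M^2/K_p$. Apply Lemma 4.2 with $J=1$ and the diameter bound $CR$. We obtain a standard orbit in $\mathbb R^4$, of diameter at most $CR$, which is admissible with
$$A'\le C/(M\mu),\qquad B'\le CL/M+CM\mu.\tag{4.10}$$
Here $C$ does not depend on $M$. For large $M$ and $\kappa_0$, condition (4.1) holds, so there is an interpolant $f\in\mathcal F_{\mu,L}$.

By Lemma 4.3(a), the minimizer is $0$ and $f^*=0$. Number the extended orbit from zero. Convexity gives $F_0\le3\|x_0\|\le CR$, while $F_k\ge F_{k+2}=r^{2k}R/2$. This proves the claim.

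**Case II.** $\mu L>c_1$. Now $K_p\le C\kappa$ and $L^2\ge c_1\kappa_0$. Put $\nu=M\mu$, $\lambda=L/M$ and $q=\nu/\lambda$. Both $q$ and $\lambda^{-p}$ are small when $\kappa_0$ is large. On $\mathbb R\times\mathbb C$ consider the quadratic $\frac12(\nu t^2+\lambda|z|^2)$ and its triples at the points with gradients
$$g_k=r^k(1,\ \beta e^{\mathrm ik\vartheta}),\qquad r=1-q\delta.$$
These triples are $(2/\nu,2\lambda)$-admissible, and
$$\lambda s_0=\big(-\delta,\ \beta(re^{\mathrm i\vartheta}-1)\big),\qquad y_0=\big(-q\delta,\ \beta(re^{\mathrm i\vartheta}-1)\big).$$

We impose three equations on $(\vartheta,\delta,\beta)$. The first two are $y_0^{\mathrm T}(\lambda s_1)=0$ and $g_1^{\mathrm T}(\lambda s_0)=0$. The third says that $d_1$ and its orthogonal projection onto $s_1$ have the same first coordinate. The equations depend smoothly on the parameters $q$ and $\lambda^{-p}$.

When both parameters vanish, the first two equations are
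$$\beta^2|e^{\mathrm i\vartheta}-1|^2\cos\vartheta=0,\qquad\delta=\beta^2(1-\cos\vartheta).$$
At $\vartheta=\pi/2$ we have $d_1=-(1,\beta(1+\mathrm i)/2)$ and $\lambda s_1=-(\delta,\beta(1+\mathrm i))$. The third equation is then $\beta^2(\delta-2)=0$, up to a nonzero factor. So $(\pi/2,2,\sqrt2)$ is a solution with nonsingular Jacobian, and it persists for small parameters. As in Step 1 of Lemma 4.3, $s_1$ is then a positive multiple of $d_1$. By rotation and scaling, the whole sequence is an orbit. Its diameter is at most $C/\nu$.

At the limiting solution, the vector of Lemma 4.1(ii) is $g^*=\big(1,-(1+3\mathrm i)/\sqrt2\big)$, with $\|g^*\|^2=6$. Its inner product with any vector $(1,\sqrt2e^{\mathrm i\alpha})$ is at most $1+\sqrt{10}<\frac34\cdot6$. By continuity, Lemma 4.1(ii) applies for small parameters and gives (4.10) again. Since $1-r\le3M^2/\kappa$ and $f_k\ge r^{2k}/(2\nu)$, we conclude as in Case I, regarding $\mathbb R^3$ as a subspace of $\mathbb R^4$. ∎

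**REMARK 4.1.** In Case I, (4.9) and Lemma 4.1 show that every step satisfies $f_k-f_{k+1}\ge c\chi|g_k^{\mathrm T}s_k|$. These exact steps therefore satisfy the strong Wolfe conditions whenever the sufficient decrease constant $\rho$ is at most $c\chi$. The acceleration factor of [1], which is used in [4], equals one at an exact step. Take $p=1$ and $\kappa=\kappa_0$, and let $\mu\to0$. It follows that, for $\rho$ below an absolute constant, the Wolfe version of STCG also has runs that need $\Omega(\mu^{-1}\log(1/\varepsilon))$ iterations at a fixed condition number.

Next we show that the order in Theorem 3.1(ii) is sharp.

**THEOREM 4.2.** *Let $0<p<2$ and $L,D>0$. For every sufficiently small $\varepsilon>0$ there are $n\le C\log(D^2/\varepsilon)$, a strictly convex $f$ on $\mathbb R^n$ and a starting point such that Assumptions 3.1 and 3.2 hold and Algorithm 2.1 with $\varphi_k=\tau_k^p$ satisfies*
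$$F_k>\varepsilon\quad\text{for all }k\le cL(D^2/\varepsilon)^{(2+p)/(2-p)}.$$
*The constants $c$ and $C$ depend only on $p$.*

*Proof.* Let $M$ be a large constant, and let $U$ be large in terms of $p$, $M$ and $L$. Apply Lemma 4.3 with
$$b=U^{-p/(2-p)},\qquad\xi=c_0,\qquad\chi=M/(LT).$$
Then $bT=U$, $R\ge4U$ and $R(1-r)\le CMb^2/L\le U$.

Let $N$ be the least integer with $(1-r^N)R\ge U$. Then $(1-r^N)R\le2U$, so $r^N\ge\frac12$. Hence
$$N\ge\frac U{R(1-r)}\ge\frac{cL}M\,U^{(2+p)/(2-p)},\qquad f_N-f_{2N}=\frac R2r^{2N}(1-r^{2N})\ge\frac U8.\tag{4.11}$$
Keep only the triples with $k\le2N$. By Lemma 4.3(b), their diameter is at most $CU$.

Apply Lemma 4.2 with this diameter bound, $J=\lfloor\log_{24}(1/Y_0)\rfloor$ and $Y_i=Y_0^{1-i/J}$. The ratio $Y_i/Y_{i-1}$ lies in $[24,24^2]$. Because $p<2$,
$$\sum_{i=1}^JY_iY_{i-1}^{-2/p}\le CY_0^{1-2/p}\le CU.$$
We obtain a standard orbit of diameter at most $CU$ in dimension $3+J\le C\log U$. It is admissible with $A'<\infty$ and $B'\le CL/M+CJ/U$. Fix $M=M(p)$ so that $B'\le L/4$ for all large $U$. By (4.1), there is an interpolant $\tilde f\in\mathcal F_{\mu,L/2}$ for some $\mu>0$.

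Let $x_0$ now be the first point of the extended orbit, and let $\mathcal B$ be a ball of radius $CU$ about $x_0$ that contains the orbit. The function
$$\hat f=\tilde f+\tfrac L4\operatorname{dist}(\cdot,\mathcal B)^2$$
belongs to $\mathcal F_{\mu,L}$ and interpolates the same orbit. If $\hat f(x)\le\hat f(x_0)$, then $\frac L4\operatorname{dist}(x,\mathcal B)^2\le3\|x-x_0\|$. For $U\ge1/L$, the initial level set thus has diameter at most $C_1U$, where $C_1=C_1(p)$. By (4.11), the error is at least $U/8$ during the first $N$ iterations.

Finally put $f(x)=\lambda^2\hat f(x/\lambda)$ with $\lambda=D/(C_1U)$. This leaves $L$ and every $\tau_k$ unchanged and multiplies the iterates by $\lambda$. The level set now has diameter at most $D$, and the error is at least $D^2/(8C_1^2U)$ for $N$ iterations. Take $U=D^2/(16C_1^2\varepsilon)$ and use (4.11). ∎

The last theorem shows that the exponent $2$ in Theorem 3.1(i) cannot be raised.

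**THEOREM 4.3.** *Let $p>2$. There are a strictly convex function on $\mathbb R^4$, with Lipschitz gradient and bounded level sets, and a starting point such that Algorithm 2.1 with $\varphi_k=\tau_k^p$ converges to a point $x_\infty$ with $\|\nabla f(x_\infty)\|=1$.*

*Proof.* Let $e_k$ alternate between two unit vectors of $\mathbb R^2$ with inner product $\frac12$. Let $\zeta_k=4^{-k}\zeta_0$ for $k\in\mathbb Z$, with $\zeta_0>0$ small. Define $u_k\in\mathbb R^2$ by
$$u_{k+1}^{\mathrm T}e_k=-\zeta_k,\qquad u_{k+1}^{\mathrm T}e_{k+1}=-\zeta_{k-1},$$
and put $g_k=(1,u_k)$ and $s_k=\ell_k(\zeta_k,e_k)$ with $\ell_k>0$. Then
$$g_{k+1}^{\mathrm T}s_k=0,\quad y_k=20\zeta_k\big(0,\ e_k-\tfrac12e_{k+1}\big),\quad\tau_k=\frac{\ell_k}{20\zeta_k},\quad\theta_k=\frac1{15},$$
and (2.1) becomes
$$d_{k+1}=\Big(-1+\tfrac43\varphi_k\zeta_k^2,\ \ \big(4+\tfrac23\varphi_k\big)\zeta_ke_{k+1}\Big).$$
This is a positive multiple of $(\zeta_{k+1},e_{k+1})$ when $\varphi_k=\frac67(1+\zeta_k^{-2})$. So we obtain an orbit by choosing
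$$\ell_k=20\zeta_k\big(\tfrac67(1+\zeta_k^{-2})\big)^{1/p}\le C\zeta_k^{1-2/p}.$$
Since $p>2$, the points converge to some $x_\infty$, with $\|x_k-x_\infty\|\le C\zeta_k^{1-2/p}$. Also $g_k\to(1,0,0)$.

Define the values by $f_k-f_{k+1}=\frac78s_k^{\mathrm T}y_k$. For $j>k$ we have $g_j^{\mathrm T}s_k\ge0$ and $y_k^{\mathrm T}s_j\ge0$. Hence Lemma 4.1(i) can be applied repeatedly, going backwards from any index. Since $\sum1/\tau_k<\infty$, the orbit is $(\infty,B)$-admissible for some finite $B$. It satisfies (4.3) with $Y_0=C\zeta_0$. Lemma 4.2 with $J=1$ extends it to a standard $(\infty,B')$-admissible orbit in $\mathbb R^4$, which we index by $k\ge-2$. By Lemma 4.1(i),
$$\Delta_{ij},\ \Delta_{ji}\ge s_i^{\mathrm T}y_i/16\ge c\zeta_i^2\qquad(i<j).\tag{4.12}$$

To make the interpolant strictly convex, put
$$\Omega(x)=\int_0^{\|x-x_\infty\|}\min\{t,\ t^{2p/(p-2)}\}\,dt.$$
This function is strictly convex, has a Lipschitz gradient and grows quadratically. It also satisfies $\|\nabla\Omega(x_k)\|\le C\zeta_k^2$. By (4.12), both $\|\nabla\Omega(x_i)-\nabla\Omega(x_j)\|^2$ and the analogue of $\Delta_{ij}$ for $\Omega$ are at most $C\Delta_{ij}$.

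For small $\eta>0$, the triples $(x_k,\ g_k-\eta\nabla\Omega(x_k),\ f_k-\eta\Omega(x_k))$ are therefore $(\infty,B'')$-admissible for some finite $B''$. Let $\tilde f$ be a convex interpolant with Lipschitz gradient, given by (4.1). Then $f=\tilde f+\eta\Omega$ interpolates the standard orbit and has all the required properties. ∎

## 5. Conclusion

With exact line search, the convergence theorem for STCG extends to smooth convex functions with bounded level sets. The dimension-free complexity is of order $LD^6/\varepsilon^3$ as $\varepsilon\to0$. On strongly convex functions with large $\kappa$ it is of order $(\kappa+\sqrt\kappa/\mu)\log(1/\varepsilon)$. Neither order can be improved.

The loss against steepest descent comes from the growth of the Broyden parameter. By Theorem 3.1 with $p=0$, replacing $\tau_k$ by $\min\{1,\tau_k\}$ as the parameter restores the orders $LD^2/\varepsilon$ and $\kappa\log(1/\varepsilon)$. For the parameters $\tau_k^p$ with $p>0$, convergence on convex functions holds when $p<2$ and can fail when $p>2$. We have not decided the case $p=2$ without strong convexity.
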